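# A Sharp Threshold for the Social Learning Loop in Multi-agent Off-policy Actor-Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhaikhan and Sayed run a multi-agent off-policy actor-critic algorithm on beliefs produced by an inner loop of social learning. Their guarantee that its actor parameters stay close to those of the fully observed algorithm calls for a loop whose length is proportional to the horizon. We ask whether the actor can forget past estimation errors, and for which loop lengths. We answer this for Boltzmann policies when the fully observed algorithm converges to a strict equilibrium. Let $t_n$ be the accumulated step size, and let $\Gamma$ be the least Chernoff information between two states that call for different actions. The threshold is $(\log t_n-\frac32\log\log t_n)/\Gamma$ rounds at step $n$. Above it, with a long enough initial loop, the two actors stay uniformly close with high probability and their difference tends to zero. Below it, under a nondegeneracy condition, the difference is unbounded. The threshold is sharp up to a bounded number of rounds. It is caused by undecided beliefs, and it disappears when beliefs are rounded.

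## I. Introduction

The multi-agent off-policy actor-critic (MAOPAC) algorithm [2] needs the global state. In [1], the agents replace the state by belief vectors, which they compute at every step through $T$ rounds of social learning. The main theorem of [1] bounds the difference $\Delta\theta_n$ between the actor parameters under full and partial observation. Its tolerances on the belief error are exponentially small in the horizon $n$, which amounts to order $n$ rounds per step. That analysis treats each estimation error as a permanent addition to $\Delta\theta_n$.

We ask whether these errors are in fact permanent. For which schedules $T_n$ does $\Delta\theta_n$ return to zero? A Boltzmann policy approaches a deterministic policy only by sending its parameters to infinity. The question therefore concerns the difference of two divergent sequences, and there is no finite attractor to perturb.

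We show that the fully observed actor follows an explicit curve of size $\log t_n$, toward which it is pulled with a force of order $1/t_n$. A belief that is wrong but confident does little harm, because the Boltzmann gradient is $O(1/t_n)$ at every vertex of the simplex. The gradient is of order one only in a layer of width $1/\log t_n$ where two actions are nearly tied. A belief falls in this layer with probability of order $e^{-\Gamma T}/(\sqrt T\log t_n)$. The two forces balance at

$$T_n=\frac{\log t_n-\frac32\log\log t_n}{\Gamma}+O(1).\tag{1}$$

We prove that (1) is the threshold for the stochastic algorithm itself, with emphatic traces, a diffused critic, a common step size and no projection. For step sizes $1/(n+1)$, it equals about $\Gamma^{-1}\log\log n$ rounds.

Section II reviews earlier work. Sections III and IV describe the model and the algorithm. Section V states the results, Section VI discusses an example, and Section VII concludes. The proofs are in the appendices.

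## II. State of the art

### A. State estimation in actor-critic learning

The convergence theory in [2] uses two time scales and projects the actor onto a compact set. The bound in [1] holds over a finite horizon and does not assume convergence. Its successor [3] uses one round of adaptive social learning per step and rounds the belief to a vertex, but it requires slowly changing states and summable step sizes. Gözel [4] shows in a solvable model that partial observation displaces the fixed point of an actor. We know of no earlier necessary condition on the length of the inner loop, and no earlier proof that $\Delta\theta_n\to0$.

### B. Softmax policy gradient

With observed states and exact gradients, softmax policy gradient converges at rate $1/t$ [5], [6], and the asymptotics of $t\pi_t(a|s)$ are studied in [7]. Theorem 1 below is a sample-path, multi-agent counterpart of those results and serves as our baseline. A logarithmic curve with a convergent residual also appears in logistic regression [8]. Local convergence of projected policy gradient to strict equilibria is proved in [9]. Our averaging arguments follow the ODE method [10].

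### C. Error asymptotics of social learning

Beliefs in false states decay at the network average of the Kullback–Leibler divergences [11]. Decision errors attain the centralized Chernoff exponent [12], and their finer asymptotics are studied in [12]–[14]. We use the classical exponential tilting of Bahadur and Rao [15]. Our problem needs a local estimate on a shrinking layer, jointly with the decisions of the other agents.

## III. Model setting

There are $K$ agents and a set $\mathcal S$ of $S$ states. Agent $k$ has $A_k\ge2$ actions. A joint action $a$ in state $s$ yields rewards $r_k(s,a)$ and a next state drawn from $\mathcal P(\cdot|s,a)$. Let $\phi(s)\in\mathbb R^S$ be the indicator vector of $s$.

In each round, agent $k$ receives an observation with positive density $\mathcal L_k(\cdot|s)$. Given the current state, observations are independent across agents and rounds, and independent of the past. Put $P_s=\prod_k\mathcal L_k(\cdot|s)$. The Chernoff information between two states is

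$$\Gamma(s,s')\triangleq-\min_{0\le\tau\le1}\log\int P_s^{1-\tau}P_{s'}^{\tau}.\tag{2}$$

**Assumption 1 (Network).** The combination matrix $C=[c_{\ell k}]$ is doubly stochastic and primitive. ∎

**Assumption 2 (Likelihoods).** For $s\ne s'$, each log-likelihood ratio $\log[\mathcal L_k(\xi|s')/\mathcal L_k(\xi|s)]$ has an everywhere finite moment generating function under $s$. For at least one agent, it has a bounded density under both $s$ and $s'$. ∎

We call the model *regular Gaussian* if the observations are Gaussian with nonsingular state-independent covariances and the means of the $P_s$ are affinely independent. Such models satisfy Assumption 2.

Agent $k$ acts on its belief $\mu_k$ through a behavioral policy $b_k$ and learns the Boltzmann target policy

$$\pi_k(a_k|\mu_k)\propto\exp\Big(\sum_s\mu_k(s)\theta_k(s,a_k)\Big).$$

The joint policies are $b=\prod_kb_k$ and $\pi=\prod_k\pi_k$.

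**Assumption 3 (Behavioral policies).** The policy $b$ is Lipschitz in the beliefs, and $b\ge b_{\min}>0$. The transition matrix $P_b$ that it induces under exact beliefs is irreducible, with stationary distribution $d$. ∎

## IV. MAOPAC with a variable inner loop

### A. State estimation

A *schedule* is a deterministic nondecreasing sequence of positive integers $T_n$. At step $n$, the agents start from uniform beliefs and perform $T=T_n$ rounds of Bayesian updating followed by geometric averaging, as in [1]. Numbering the rounds backwards, the result is

$$\mu_{k,n}(s)\propto\prod_{j=1}^{T}\prod_{\ell=1}^K\mathcal L_\ell(\xi_{\ell j}|s)^{[C^j]_{\ell k}}.\tag{3}$$

### B. Actor-critic learning

As in [1], [2], the joint ratio $\rho_n=\pi(a_n|\mu_n;\theta_n)/b(a_n|\mu_n)$ is available exactly. Fix $\gamma\in(0,1)$ and $\lambda,\zeta\in[0,1]$. Starting from $F_0=1$ and $e_{k,-1}=0$, the updates are

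$$\begin{aligned}
F_n&=1+\gamma\rho_{n-1}F_{n-1},\qquad M_n=\lambda+(1-\lambda)F_n,\qquad M_n^\theta=1-\zeta+\zeta F_n,\\
e_{k,n}&=\gamma\lambda\varrho_{n-1}e_{k,n-1}+M_n\mu_{k,n},\\
\delta_{k,n}&=r_k(s_n,a_n)+\gamma\omega_{k,n}^{\top}\mu_{k,n+1}-\omega_{k,n}^{\top}\mu_{k,n},\\
\omega_{k,n+1}&=\textstyle\sum_\ell c_{\ell k}\,(\omega_{\ell,n}+\beta_n\rho_n\delta_{\ell,n}e_{\ell,n}),\\
\theta_{k,n+1}&=\theta_{k,n}+\beta_n\rho_nM_n^\theta\delta_{k,n}\nabla_{\theta_k}\log\pi_k(a_{k,n}|\mu_{k,n}).
\end{aligned}\tag{4}$$

We allow both $\varrho_n=\rho_n$, which is the standard emphatic trace [16], and $\varrho_n=1$, which is the trace printed in [1]. The sums $\sum_a\theta_k(s,a)$ are conserved and do not affect the policy, so we take them to be zero.

**Assumption 4 (Learning rate).** The sequence $\beta_n$ is nonincreasing and $\sum\beta_n=\infty$. Moreover, $\sum\beta_n^p<\infty$ for some $p\in(1,2]$ with $\gamma^p<b_{\min}^{p-1}$. ∎

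The condition $b_{\min}>\gamma$ of [1] permits $p=2$. With $\beta_n=1/(n+1)$, Assumption 4 holds for every $\gamma$ and $b_{\min}$. We fix $t_0\ge3$ and put $t_n=t_0+\sum_{j<n}\beta_j$.

Hats denote the fully observed run, which uses $\phi(\widehat s_n)$ in place of the beliefs. The two runs have the same deterministic initial values, and they sample actions and transitions by inversion from the same uniform random variables. We write $\Delta\theta_n\triangleq\widehat\theta_n-\theta_n$, stacked over the agents.

### C. Strict equilibria

Let $a^\star(s)$ be a deterministic joint policy with transition matrix $P_\star$. Let $v^\star$ be its value for the reward $K^{-1}\sum_kr_k$, and define

$$\begin{aligned}
q_k(s,a)&\triangleq r_k(s,a)+\gamma\textstyle\sum_{s'}\mathcal P(s'|s,a)v^\star(s'),\\
g_k(s,a_k)&\triangleq q_k(s,a^\star(s))-q_k(s,a_k,a^\star_{-k}(s)),\\
\bar F&\triangleq(I-\gamma P_\star^\top)^{-1}d,\qquad m\triangleq(1-\zeta)d+\zeta\bar F,\\
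H&\triangleq\operatorname{diag}(\lambda d+(1-\lambda)\bar F)\,(I-\gamma\lambda P_\varrho)^{-1}(I-\gamma P_\star).
\end{aligned}$$

Here $P_\varrho=P_\star$ if $\varrho_n=\rho_n$, and $P_\varrho=P_b$ if $\varrho_n=1$.

**Assumption 5 (Strict equilibrium).** The policy $a^\star$ is not constant, and $g_k(s,a)>0$ whenever $a\ne a_k^\star(s)$. The eigenvalues of $H$ have positive real parts. ∎

With a common reward, an optimal policy with unique optimal actions has positive gaps $g_k$. The condition on $H$ always holds for the standard trace, and it holds for the other trace if $\lambda<(1-\gamma)/(2\gamma)$. Indeed, the last two factors of $H$ multiply to $I-\gamma(I-\gamma\lambda P_\varrho)^{-1}(P_\star-\lambda P_\varrho)$. In these cases the subtracted matrix has $\infty$-norm below one, and Gershgorin's theorem applies.

## V. Theoretical guarantees

Assumptions 1–5 hold throughout. Let $\mathcal E$ be the event that the fully observed target policy converges to $a^\star$.

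For each triple $i=(k,s,a)$ with $a\ne a_k^\star(s)$, define the vector $\nu_i$ by $\langle\nu_i,\theta\rangle=\theta_k(s,a_k^\star(s))-\theta_k(s,a)$. These vectors form a basis of the zero-sum parameter space. Define the curve $\theta^\star(t)$ in that space by

$$\langle\nu_i,\theta^\star(t)\rangle=\log\big(A_k\,m(s)\,g_k(s,a)\,t\big).\tag{5}$$

**Theorem 1 (Fully observed actor).** *Almost surely on $\mathcal E$, we have $\widehat\theta_n-\theta^\star(t_n)\to0$. If $\theta_0=\theta^\star(t_0)$, then $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$.* ∎

Next, put

$$\Gamma\triangleq\min_{a^\star(s)\ne a^\star(s')}\Gamma(s,s'),\qquad\chi_n\triangleq\frac{t_n\,e^{-\Gamma T_n}}{\sqrt{T_n}\,\log t_n},\qquad\bar\chi\triangleq\limsup_n\chi_n.$$

A pair of states that attains this minimum is called *critical*.

**Theorem 2 (Sufficient number of rounds).** *There are constants $c_0,c_1>0$ with the following property. For all $\varepsilon,\varepsilon'\in(0,1)$ there is $T_{\min}$ such that every schedule with $T_0\ge T_{\min}$ and $\sup_n\chi_n\le c_0\varepsilon$ satisfies*

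$$\sup_{n\ge0}\|\Delta\theta_n\|\le\varepsilon\qquad\text{and}\qquad\limsup_n\|\Delta\theta_n\|\le c_1\bar\chi$$

*on $\mathcal E$, outside an event of probability at most $\varepsilon'$.* ∎

For example, $T_n=\max\{T_{\min},\lceil\Gamma^{-1}\log t_n\rceil\}$ with $T_{\min}$ large gives both the uniform bound and $\Delta\theta_n\to0$.

The converse must exclude an exact cancellation between the two states of a critical pair. To state the condition, fix an agent $k$, a true state $s$ and another state $s'$. Let $\tau\in(0,1)$ attain (2), and put $Y=K\log[\mu_k(s')/\mu_k(s)]$. By (3),

$$Y=\sum_{j\le T}\sum_\ell\alpha_{\ell j}y_{\ell j},\qquad\alpha_{\ell j}=K[C^j]_{\ell k},\qquad y_{\ell j}=\log\frac{\mathcal L_\ell(\xi_{\ell j}|s')}{\mathcal L_\ell(\xi_{\ell j}|s)}.$$

Let $\mathbb Q_s$ be the product law obtained by tilting the law of each $\xi_{\ell j}$ by $e^{\tau\alpha_{\ell j}y_{\ell j}}$. Since $\alpha_{\ell j}\to1$ exponentially fast, there is $Z_s\in(0,\infty)$ such that

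$$\mathbb E_sX=(Z_s+o(1))\,e^{-\Gamma(s,s')T}\,\mathbb E_{\mathbb Q_s}[e^{-\tau Y}X]\tag{6}$$

for bounded functions $X$ of the $T$ rounds. The $o(1)$ term does not depend on $X$.

Now let $\{s,s'\}=\{s^0,s^1\}$ be critical, and suppose that $a^0=a_k^\star(s^0)$ and $a^1=a_k^\star(s^1)$ differ. The disagreements

$$D_\ell^{(T)}=\log\frac{\mu_\ell(s^1)}{\mu_\ell(s^0)}-\log\frac{\mu_k(s^1)}{\mu_k(s^0)},\qquad\ell\ne k,$$

are partial sums of series with exponentially small coefficients. They converge $\mathbb Q_s$-almost surely to limits $D_\ell$.

Call $a_{-k}$ *compatible* with $D$ if, for each $\ell\ne k$, either $a_\ell=a_\ell^\star(s^1)$ and $D_\ell\ge0$, or $a_\ell=a_\ell^\star(s^0)$ and $D_\ell\le0$. Let $q_s^-(D)$ and $q_s^+(D)$ be the minimum and maximum of $q_k(s,a^1,a_{-k})-q_k(s,a^0,a_{-k})$ over compatible $a_{-k}$. Set

$$\kappa_s^\pm\triangleq Z_s\,\mathbb E_{\mathbb Q_s}q_s^\pm(D),\qquad\kappa^\pm\triangleq m(s^0)\kappa_{s^0}^\pm+m(s^1)\kappa_{s^1}^\pm.$$

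**Assumption 6 (Unequal costs).** There is exactly one critical pair. For some agent $k$ as above, either $\kappa^->0$ or $\kappa^+<0$. ∎

If no $D_\ell$ has an atom at zero, then $\kappa^-=\kappa^+$ is a linear function of the rewards. This function is nonzero, because lowering $r_k(s^0,a^1,\cdot)$ lowers it and leaves $v^\star$ unchanged. The sign condition then fails only on a hyperplane of rewards.

**Theorem 3 (Necessary number of rounds).** *Under Assumption 6, there is $c_2>0$ such that the following hold almost surely on $\mathcal E$.*

*(a) Suppose that $T_n/\log\log t_n\to\infty$, or that the model is regular Gaussian and $T_n\to\infty$. Then*

$$\limsup_n\|\Delta\theta_n\|\ge c_2\min\{1,\bar\chi\},$$

*and $\Delta\theta_n$ is unbounded if $\bar\chi=\infty$.*

*(b) In a regular Gaussian model, for each $r>0$, every sufficiently large constant schedule gives $\limsup_n\|\Delta\theta_n\|\ge r$.* ∎

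To read off the threshold, put $x_n=\Gamma T_n-\log t_n+\frac32\log\log t_n$. The quantity $\chi_n$ decreases with $T_n$, and $\chi_n\sim\sqrt\Gamma e^{-x_n}$ when $x_n$ is bounded. Under the hypotheses of the two theorems:

- If $x_n\to\infty$, the difference $\Delta\theta_n$ vanishes.
- If $x=\liminf x_n$ is finite, it does not vanish. For large $x$, its upper limit is of exact order $e^{-x}$.
- If $\liminf x_n=-\infty$, it is unbounded.

**Corollary 1 (Rounded beliefs).** *If each belief is replaced by the indicator of a most likely state, as in [3], then the conclusions of Theorem 2 hold with $\bar\chi$ replaced by $0$ for every schedule with $T_0\ge T_{\min}$ and $T_n\to\infty$.* ∎

## VI. Example and discussion

Consider $K$ radars and a target that is either absent ($s^0$) or present ($s^1$) and does not react to them. Each radar observes $\mathcal N(0,1)$ or $\mathcal N(\mathsf d,1)$, respectively, and declares one of the two states. It pays $g^0>0$ for a false alarm and $g^1>0$ for a miss. Here $m$ is proportional to $d$, and $Z_{s^0}=Z_{s^1}$ by symmetry. Assumption 6 reduces to $d(s^0)g^0\ne d(s^1)g^1$.

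In this example $\Gamma=K\mathsf d^2/8$, so the required number of rounds falls in proportion to $1/K$. The graph affects only the bounded term in (1).

The accuracy of the beliefs does not improve in this way. The median belief in the false state is $(1+e^{T\mathsf d^2/2})^{-1}$ for every $K$. For the schedule given after Theorem 2, this equals $t_n^{-4/K+o(1)}$. Hence, for $K\ge5$,

$$\sum_n\beta_n\,\mathbb E\|\mu_{k,n}-\phi(s_n)\|=\infty,$$

although $\Delta\theta_n\to0$. Adding up belief errors therefore cannot give Theorem 2.

Theorem 3 concerns the parameters, which are the quantity bounded in [1]. It does not assert a loss of reward. In the example, the drift comes from the actor moving its decision boundary to reflect the unequal costs, which the fully observed actor has no reason to do.

## VII. Conclusion

Near a strict equilibrium, a Boltzmann actor forgets its state estimation errors when the inner loop exceeds (1) by a growing margin, and this threshold is sharp. The results are conditional on convergence of the fully observed run, and $T_{\min}$ is not explicit. The balanced case excluded by Assumption 6 remains open, as do schedules of order $\log\log t_n$ or less outside regular Gaussian models.

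## Appendix A. Bounds for a single step

We write $c$ for a small positive constant that may change from line to line. The symbol $\lesssim$ hides constants that depend only on the model and on the radius $R$ used below.

**Lemma 1.** *Let the true state be $s$, and let $s'\ne s$.*

*(a) For $x\in(0,1]$, we have $\mathbb P_s(\mu_k(s')\ge x\mu_k(s))\lesssim x^{-K}e^{-\Gamma(s,s')T}$. Hence $\mathbb E_s\|\mu_k-\phi(s)\|\lesssim e^{-cT}$.*

*(b) If $\{s,s'\}$ is critical, then for each fixed $x>0$, agent $\ell$ and state $w\notin\{s,s'\}$,*

$$\mathbb P_s\big(\mu_k(s')\ge x\mu_k(s),\ \mu_\ell(w)\ge xe^{-cT}\mu_\ell(s)\big)=O(e^{-(\Gamma+c)T}).$$

*(c) Under $\mathbb Q_s$ and for large $T$, the part of $Y$ coming from any set of at least $T/3$ rounds has density $O(T^{-1/2})$. For fixed $J$, the part coming from the rounds $j>J$ has density $(p_0+o(1))T^{-1/2}$, uniformly on compact sets. The constant $p_0>0$ is symmetric in $s,s'$.*

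*Proof.* (a) On this event $e^{-\tau Y}\le x^{-K}$, so (6) gives the first bound. Taking $x=e^{-cT}$ gives the second.

(b) Let $Q_{ss'}\propto P_s^{1-\tau}P_{s'}^\tau$ be the law at the minimizer of (2), and put $Q=Q_{ss'}$. Then $\mathrm{KL}(Q\|P_s)=\mathrm{KL}(Q\|P_{s'})=\Gamma$. We claim that $\mathrm{KL}(Q\|P_w)>\Gamma$.

The claim is symmetric in $s,s'$, so we may assume $a^\star(w)\ne a^\star(s)$. If $\tau'$ is the minimizer for $(s,w)$, then

$$(1-\tau')\mathrm{KL}(Q\|P_s)+\tau'\mathrm{KL}(Q\|P_w)=\mathrm{KL}(Q\|Q_{sw})+\Gamma(s,w).$$

Since $\Gamma(s,w)\ge\Gamma$, failure of the claim forces $Q=Q_{sw}$ and $\Gamma(s,w)=\Gamma$. This gives $P_w/P_s=(P_{s'}/P_s)^{\tau/\tau'}$. The strictly convex function $x\mapsto\log\int P_s^{1-x}P_{s'}^x$ vanishes only at $0$ and $1$. Thus $\tau=\tau'$ and $P_w=P_{s'}$, which contradicts Assumption 2.

It follows that $\mathbb E_Q\log(P_w/P_s)<0$. Under $\mathbb Q_s$, the variable $K\log[\mu_\ell(w)/\mu_\ell(s)]$ is a sum of independent terms with uniformly bounded exponential moments. Its mean is $T\,\mathbb E_Q\log(P_w/P_s)+O(1)$. Chernoff's bound and (6) give (b).

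(c) Under $\mathbb Q_s$, the variable $Y$ has mean $O(1)$ and variance $VT+O(1)$, where $V=\operatorname{Var}_{Q_{ss'}}\log(P_{s'}/P_s)>0$. For all but finitely many $j$, we have $\alpha_{\ell j}\ge1/2$ and $\tau\alpha_{\ell j}\in(0,1)$. The tilted law of $y_{\ell j}$ is then dominated by a constant times the sum of its laws under $s$ and $s'$. The contributions of these rounds therefore have uniformly bounded densities and moments.

By Statulevičius's inequality [17], the characteristic function of such a variable is at most $e^{-c\min(x^2,1)}$ in modulus, where $c$ depends only on the bounds for the density and the variance. By Plancherel's theorem, it is also bounded in $L^2$. In the Fourier inversion integral for the sum, the range $|x|>1$ thus contributes $O(e^{-cT})$, and on $|x|\le1$ the integrand is at most $e^{-cTx^2}$. This proves the density bound. Lyapunov's central limit theorem and dominated convergence give the limit, with $p_0$ the density of $\mathcal N(0,V)$ at zero. ∎

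Put $L=\log t$ and $\sigma=e^{-\Gamma T}/(L\sqrt T)$. Call $(t,T)$ *admissible* if $T\ge c_*\log L$, where $c_*$ is a large constant depending on the model. In a regular Gaussian model, every pair is called admissible. Define

$$h_k=1-\max_a\pi_k(a|\mu_k),\qquad\psi_s(u)=\frac1{m(s)}\sum_{i=(k,s,a)}\frac{e^{-\langle\nu_i,u\rangle}}{A_k}\nu_i,$$

where the sum runs over the triples with state $s$. Let $G_s$ be the vector with blocks $\mathbb E_s\sum_aq_k(s,a)\nabla_{\theta_k}\pi(a|\mu)$.

Under Assumption 6, let $\Pi(\theta)=\sum_w\theta_k(w,a^1)$ for the agent $k$ named there, and put $\kappa_s^\pm=0$ for states outside the critical pair.

**Lemma 2.** *Let $\theta=\theta^\star(t)+u$ with $\|u\|\le R$, and put $B_s=G_s-\psi_s(u)/t$. As $\min(t,T)\to\infty$ along admissible pairs, uniformly in $u$,*

$$\mathbb E_sh_k\lesssim\sigma+1/t,\qquad\|B_s\|\lesssim\sigma+o(1/t).\tag{7}$$

*Under Assumption 6, up to errors $o(\sigma+1/t)$,*

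$$2Kp_0\kappa_s^-\sigma\le\Pi(B_s)\le2Kp_0\kappa_s^+\sigma.\tag{8}$$

*Proof.* Fix $k$, and let $\mathcal S_a=\{w:a_k^\star(w)=a\}$. By (5) and direct differentiation,

$$\log\frac{\pi_k(a|\mu_k)}{\pi_k(a'|\mu_k)}=L\,[\mu_k(\mathcal S_a)-\mu_k(\mathcal S_{a'})]+O(1),\tag{9}$$

$$\frac{\partial\pi_k(a|\mu_k)}{\partial\theta_k(w,a')}=\mu_k(w)\,\pi_k(a)\,\big(\mathbb 1\{a=a'\}-\pi_k(a')\big).\tag{10}$$

The modulus of (10) is at most $h_k$. Put $\vartheta=1-\mu_k(\mathcal S_{a_k^\star(s)})$, so that $h_k\lesssim e^{-L(1-2\vartheta)}$.

We call a term *negligible* if it is $o(\sigma+1/t)$. Considering $T\le L^2$ and $T>L^2$ separately shows that $t^{-c}L^Ke^{-\Gamma T}$ is negligible for every $c>0$. We split the expectations according to $\vartheta$.

*Step 1: $\vartheta\le1/L$.* Here $h_k\lesssim1/t$. If $T\ge c_*\log L$, Lemma 1(a) shows that, with probability $1-o(1)$, all beliefs lie within $L^{-2}$ of $\phi(s)$. On that event, the integrand of $G_s$ is within $o(1/t)$ of its value at exact beliefs. For $i=(k,s,a)$, the corresponding coordinate of that value is

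$$-\pi_k(a|\phi(s))\,(g_k(s,a)+o(1))=-\frac{(1+o(1))\,e^{-\langle\nu_i,u\rangle}}{A_km(s)t}.$$

The coordinates sum to zero over the actions. This region therefore contributes block $k$ of $\psi_s(u)/t+o(1/t)$. If instead $T<c_*\log L$, both its contribution and $\psi_s(u)/t$ are $O(1/t)=o(\sigma)$.

*Step 2: $1/L<\vartheta\le1/4$.* By Lemma 1(a), the contribution is $O(t^{-1/2}L^Ke^{-\Gamma T})$, which is negligible.

*Step 3: $\vartheta>1/4$, with $T\ge c_*\log L$.* Some state $s'$ with $a_k^\star(s')\ne a_k^\star(s)$ has belief at least $1/(4S)$. For each such $s'$ that forms a critical pair with $s$, let

$$\mathcal X_{s'}=\{\vartheta>1/4,\ \ \mu_k(w)\le e^{-cT}\mu_k(s)\text{ for all }w\notin\{s,s'\}\}.$$

For large $T$ these events are disjoint, and each has probability $O(e^{-\Gamma T})$. By Lemma 1(a),(b), the rest of the region has probability $O(e^{-(\Gamma+c)T})=o(\sigma)$.

On $\mathcal X_{s'}$, the actions other than $a=a_k^\star(s)$ and $a'=a_k^\star(s')$ have probability $O(t^{-1/3})$. If $|Y|>1$, then $h_k=O(t^{-c})$. Both effects are negligible.

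For $|Y|\le1$, the log-odds of $a'$ against $a$ equal $l(Y)+O(Le^{-cT})=l(Y)+o(1)$, where

$$l(y)=(L+l_1)\tanh\frac y{2K}+l_2$$

and $l_1,l_2=O(1)$ depend only on $\theta$ and $t$. Let $\varsigma(x)=e^x/(1+e^x)^2$, which has integral one. Then $\pi_k(a)\pi_k(a')=(1+o(1))\varsigma(l(Y))$ and $h_k\lesssim\varsigma(l(Y))+t^{-1/3}$. A change of variables shows that

$$\frac L{2K}\,\varsigma(l(y))\,dy\ \text{ on }[-1,1]\ \text{ converges weakly to the unit mass at }0.\tag{11}$$

By (6) and Lemma 1(c), $\mathbb E_s[\varsigma(l(Y));|Y|\le1]\lesssim\sigma$. This proves (7).

*Step 4: proof of (8) for $T\ge c_*\log L$.* Only $s\in\{s^0,s^1\}$ needs attention. By (10), up to negligible terms, $\Pi(B_s)$ is the expectation over $\mathcal X_{s'}\cap\{|Y|\le1\}$ of

$$\varsigma(l(Y))\sum_{a_{-k}}\pi_{-k}(a_{-k}|\mu)\,\big[q_k(s,a^1,a_{-k})-q_k(s,a^0,a_{-k})\big].\tag{12}$$

By Lemma 1(b), we may insert or remove the requirement that all agents give exponentially small belief to third states, at a cost $o(\sigma)$. Given this requirement, $|Y|\le1$ implies $\vartheta>1/4$ for large $T$.

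For $\eta>0$, define $q_s^{-,\eta}$ like $q_s^-$, with the conditions $D_\ell\ge0$ and $D_\ell\le0$ relaxed to $D_\ell\ge-\eta$ and $D_\ell\le\eta$. By (11), only $|Y|\le\eta/2$ matters. On this range, (9) applied to the other agents shows that the sum in (12) is at least $q_s^{-,\eta}(D^{(T)})-o(1)$. Furthermore,

$$q_s^{-,\eta}(D^{(T)})\ge q_s^{-,2\eta}(D^{(J)})\quad\text{unless}\quad\|D^{(T)}-D^{(J)}\|_\infty>\eta.$$

In the exceptional case, either the even or the odd rounds after $J$ contribute more than $\eta/2$ to the difference. Under $\mathbb Q_s$, this has probability $O(e^{-cJ}/\eta)$. Conditioning on those rounds and applying the density bound of Lemma 1(c) to the others, we see that this case costs $O(\sigma e^{-cJ}/\eta)$.

Now condition on the first $J$ rounds. By (6), (11), Lemma 1(c) and dominated convergence,

$$\sigma^{-1}\mathbb E_s\big[\varsigma(l(Y))\,q_s^{-,2\eta}(D^{(J)});|Y|\le1\big]\to2Kp_0Z_s\,\mathbb E_{\mathbb Q_s}q_s^{-,2\eta}(D^{(J)}).$$

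As $J\to\infty$, the last expectation has lower limit at least $\mathbb E_{\mathbb Q_s}q_s^{-,3\eta}(D)$. Letting $\eta\to0$ gives the lower bound in (8). The upper bound follows in the same way with maxima.

*Step 5: Steps 3 and 4 in a regular Gaussian model, for arbitrary $T$.* The vector $\mathbf Y=(K\log[\mu_k(w)/\mu_k(s)])_{w\ne s}$ is Gaussian under $\mathbb P_s$ and $\mathbb Q_s$. Its covariance is $T\Sigma+O(1)$ with $\Sigma\succ0$. Applying (9) to an action of largest belief mass gives

$$h_k\lesssim\sum_{a:\,\mathcal S_a\ne\emptyset}\ \sum_{a'\ne a}\exp\Big(-\frac LS\Big|1-\frac{\mu_k(\mathcal S_{a'})}{\mu_k(\mathcal S_a)}\Big|\Big).$$

Terms with $\mathcal S_{a'}=\emptyset$ equal $t^{-1/S}$. In any other term, adding a constant to the log-beliefs on $\mathcal S_a$ translates the logarithm of the ratio. Integrating first in that direction shows that $h_k$ has integral $O(1/L)$ over every unit cube in $\mathbf Y$-space.

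A Gaussian density $\mathsf p$ with covariance at least $I$ satisfies $\mathsf p(x+x')+\mathsf p(x-x')\ge2\mathsf p(x)e^{-\|x'\|^2/2}$. Thus $\mathsf p(x)\lesssim\mathbb P_s(\|\mathbf Y-x\|\le1)$. Summing over cubes, for any Borel set $\mathcal U$,

$$\mathbb E_s[h_k;\mathbf Y\in\mathcal U]\lesssim L^{-1}\,\mathbb P_s(\operatorname{dist}(\mathbf Y,\mathcal U)\le S+1).$$

By Lemma 1(a),(b), the part of $\{\vartheta>1/4\}$ outside the events $\mathcal X_{s'}$ therefore contributes $O(e^{-(\Gamma+c)T}/L)=o(\sigma)$.

On $\mathcal X_{s'}$, discard the other actions and the range $|Y|>1$ as before, and write $\mathbf Y=(Y,Y')$. For fixed $Y'$, the log-odds as a function of $y$ equal $L(\tanh(y/2K)+o(1))$ in $C^1[-1,1]$, uniformly in $Y'$. Hence (11) holds for this function.

Substitute $Y'=\mathbb E_{\mathbb Q_s}Y'+\sqrt T\,x$. Uniformly for $|y|\le1$, the $\mathbb Q_s$-density of $(Y,x)$, multiplied by $\sqrt T$, is $O(e^{-c\|x\|^2})$ and converges to a function of $x$ with integral $p_0$. With (6), this gives (7).

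The differences between the agents' vectors of log-belief ratios are jointly Gaussian with $\mathbf Y$. They converge in law and have bounded covariance with $\mathbf Y$. Their conditional law given $(y,x)$ therefore converges to their unconditional limit law. In particular, all beliefs in third states vanish in conditional probability. Since $q_s^{-,\eta}$ is bounded and lower semicontinuous, the conditional mean of the sum in (12) has lower limit at least $\mathbb E_{\mathbb Q_s}q_s^{-,\eta}(D)$, uniformly for $|y|\le\eta/2$. Integrating over $y$ and $x$ and letting $\eta\to0$ gives the lower bound in (8). The upper bound is symmetric. ∎

## Appendix B. Bounds of intermediate variables

Put $u_n=\theta_n-\theta^\star(t_n)$ and $\phi_n=\phi(s_n)$. Fix $R\ge1$, an index $n_0$ and a probability level $\varepsilon'$. Let

$$N=\inf\{n\ge n_0:\|u_n\|>R\},$$

and assume that $(t_j,T_j)$ is admissible for $j\ge n_0$. The fully observed run is included as the case $T=\infty$, $\sigma=0$.

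**Convention.** The estimates below hold on an event of probability at least $1-\varepsilon'$. In an expression whose first time index is $n$, the symbol $o(1)$ denotes a quantity bounded by

$$\iota(n)+\iota'(T_{n_0}),$$

where $\iota$ and $\iota'$ are deterministic and decrease to zero. The function $\iota'$ depends only on the model and $R$, while $\iota$ may also depend on $n_0$ and $\varepsilon'$. Neither depends on the schedule, on $t_0$ or on $\theta_0$. We take $n$ and $T_{n_0}$ large enough that these bounds are small.

### A. Noise and traces

Let $\mathcal G_j$ be the history up to and including $s_j$, before the observations of $s_j$. Let $\mathcal F_j$ also include those observations. Then $\theta_{j-1}$ is $\mathcal G_j$-measurable, whereas $\theta_j$ is in general only $\mathcal F_j$-measurable.

The variable $W_j=F_j+\|e_{k,j}\|_1$ does not depend on $k$. It is $\mathcal G_j$-measurable, and $W_{j+1}\lesssim W_j$. Since $\mathbb E[\rho_j|\mathcal F_j]=1$ and $\mathbb E[\rho_j^p|\mathcal F_j]\le b_{\min}^{1-p}$, Minkowski's inequality and Assumption 4 give $\sup_j\mathbb EW_j^p<\infty$.

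Let $X_j$ be $\mathcal F_{j+1}$-measurable with $\|X_j\|\lesssim W_j$. For $\mathcal H=\mathcal F$ and for $\mathcal H=\mathcal G$,

$$\sup_{n'>n}\Big\|\sum_{j=n}^{n'-1}\beta_j\big(X_j-\mathbb E[X_j|\mathcal H_j]\big)\Big\|=o(1),\tag{13}$$

$$\sup_{j\ge n}\beta_jW_j+\sum_{j>n}(\beta_{j-1}-\beta_j)W_j=o(1).\tag{14}$$

To see this, note that $X_j-\mathbb E[X_j|\mathcal F_j]$ and $\mathbb E[X_j|\mathcal F_j]-\mathbb E[X_j|\mathcal G_j]$ are martingale differences. Scalar martingale differences $x_j$ satisfy $\mathbb E|\sum x_j|^p\le2\sum\mathbb E|x_j|^p$ [18]. With Doob's inequality, the $p$th moment of (13) is $O(\sum_{j\ge n}\beta_j^p)$. The same bound holds for the first term of (14), and the second has mean $O(\beta_n)$. Markov's inequality along a sparse sequence of indices gives a deterministic envelope $\iota$. Only finitely many sequences $X_j$ are used below, and their envelopes define the event in the convention.

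Write $X_j\simeq X_j'$ if $\sum_{j=n}^{n'-1}\beta_j(X_j-X_j')=o(1)$ whenever $n_0<n\le n'\le N$ and $t_{n'}-t_n\le1$. Summation by parts and (14) give $X_{j+1}\simeq X_j$ whenever $\|X_j\|\lesssim W_j$.

If $X_j\simeq x$ for a constant $x$, and $w_j\in[0,1]$ is nonincreasing, then for every $n'\le N$,

$$\sum_{j=n}^{n'-1}\beta_jw_j(X_j-x)=o(1)\Big(1+\sum_{j=n}^{n'-1}\beta_jw_j\Big).\tag{15}$$

For $w_j\equiv1$, this follows by splitting the range into windows. The general case follows from $w_j=\int_0^1\mathbb 1\{w_j>y\}\,dy$.

**Lemma 3.** *We have $W_j\simeq\bar W$ for a constant $\bar W$, and $M_j^\theta\phi_j\simeq m$. Moreover,*

$$H_{k,j}\triangleq\rho_je_{k,j}(\mu_{k,j}-\gamma\mu_{k,j+1})^\top\simeq H,\qquad\frac1K\sum_k\rho_jr_k(s_j,a_j)e_{k,j}\simeq Hv^\star.$$

*Proof.* By (13), $F_j\simeq F_{j+1}\simeq1+\gamma F_j$. Likewise, $(1-\gamma\lambda)\|e_{k,j}\|_1\simeq M_j$. This proves the first claim, and it follows that $o(1)W_j\simeq0$.

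Put $\varpi_j=\sum_k\|\mu_{k,j}-\phi_j\|_1$. By (13) and Lemma 1(a), $W_j(\varpi_j+\varpi_{j+1})\simeq0$. For $n_0\le j<N$, (9) gives

$$1-\pi(a^\star(s_j)|\mu_j;\theta_j)\lesssim\varpi_j+o(1).\tag{16}$$

After conditioning on $\mathcal F_j$, we may therefore replace the beliefs by indicators and $\pi$ by $a^\star$. The recursions (4) yield

$$\begin{aligned}
\phi_j&\simeq P_b^\top\phi_j,\\
F_j\phi_j&\simeq\phi_j+\gamma P_\star^\top F_j\phi_j,\\
e_{k,j}\phi_j^\top&\simeq\gamma\lambda\,e_{k,j}\phi_j^\top P_\varrho+\operatorname{diag}(M_j\phi_j).
\end{aligned}$$

Since $\mathbf 1^\top\phi_j=1$ and $P_b$ is irreducible, these give in turn $\phi_j\simeq d$, $F_j\phi_j\simeq\bar F$ and $e_{k,j}\phi_j^\top\simeq H(I-\gamma P_\star)^{-1}$. Finally,

$$H_{k,j}\simeq e_{k,j}\phi_j^\top(I-\gamma P_\star),\qquad\rho_jr_k(s_j,a_j)e_{k,j}\simeq e_{k,j}\phi_j^\top r_k^\star,$$

where $r_k^\star(s)=r_k(s,a^\star(s))$. The average of the $r_k^\star$ is $(I-\gamma P_\star)v^\star$. ∎

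### B. The critic

**Lemma 4.** *For $n\le N$, we have $\omega_{k,n}=v^\star+o(1)$.*

*Proof.* The errors $x_{k,j}=\omega_{k,j}-v^\star$ satisfy

$$x_{k,j+1}=\sum_\ell c_{\ell k}\big[x_{\ell,j}+\beta_j(\mathsf y_{\ell,j}-H_{\ell,j}x_{\ell,j})\big],$$

where $\|\mathsf y_{\ell,j}\|+\|H_{\ell,j}\|\lesssim W_j$ and, by Lemma 3, $K^{-1}\sum_\ell\mathsf y_{\ell,j}\simeq0$. Let $\bar x_j$ be the network average and $x_j^\perp$ the deviation from it. On stacked vectors we use the root mean square norm over agents.

Choose $\mathsf t$ such that $\|e^{-Ht}\|\le1/4$ for $t\ge\mathsf t$. Consider a window that starts at $n$, ends by $N$ and has length at most $\mathsf t+1$. Put $X=1+\|x_n\|$. On this window $\sum\beta_jW_j\lesssim1$, so Gronwall's inequality gives $\|x_j\|\lesssim X$. The total variation of $\bar x_j$ is also $O(X)$. Assumption 1 and (14) give

$$\|x_j^\perp\|\lesssim e^{-c(j-n)}\|x_n\|+o(1)X,\qquad\sum_j\beta_jW_j\|x_j^\perp\|=o(1)X.$$

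Lemma 3 and summation by parts now give $\bar x_{n'}=\bar x_n-\sum_{j=n}^{n'-1}\beta_jH\bar x_j+o(1)X$ throughout the window. By Gronwall's inequality again,

$$\bar x_{n'}=e^{-H(t_{n'}-t_n)}\bar x_n+o(1)X.$$

Thus $\|x_{n'}\|\lesssim\|x_n\|+o(1)$ inside the window, and $\|x_{n'}\|\le\frac12\|x_n\|+o(1)$ at the end of a window of length at least $\mathsf t$. At any fixed index, $x_n$ has a deterministic bound because $\rho_j\le1/b_{\min}$. Iterating over windows proves the claim. ∎

### C. The actor

Put $\sigma_j=\chi_j/t_j$, which is nonincreasing and at most $1/\log t_j$. Define

$$f(u)=\sum_{i=(k,s,a)}\frac{e^{-\langle\nu_i,u\rangle}-1}{A_k}\nu_i,$$

$$\Phi_{n,n'}=u_{n'}-u_n-\sum_{j=n}^{n'-1}\frac{\beta_j}{t_j}f(u_j),\qquad\Xi_{n,n'}=\sum_{j=n}^{n'-1}\beta_j\sigma_j.$$

**Lemma 5.** *If $n\le n'\le N$ and $t_{n'}\le3t_n$, then $\|\Phi_{n,n'}\|\lesssim\Xi_{n,n'}+o(1)$. Under Assumption 6, also $\|\Phi_{n,n'}\|\ge c\,\Xi_{n,n'}-o(1)$.*

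*Proof.* All sums run over $n\le j<n'$. We have $\theta_{j+1}-\theta_j=\beta_jU_j$, where

$$U_{k,j}=M_j^\theta\,\delta_{k,j}\,\nabla_{\theta_k}\pi(a_j|\mu_j;\theta_j)/b(a_j|\mu_j).$$

Let $\widetilde U_j$ be the same expression with $(\theta_j,\omega_{k,j})$ replaced by $(\theta_{j-1},v^\star)$. Let $\bar h_j$ be $\sum_kh_k$ evaluated at $(\mu_j,\theta_{j-1})$. Then $\|\widetilde U_j\|\lesssim W_j\bar h_j$ always.

By Lemma 4 and (14), $\theta_j-\theta_{j-1}=o(1)$. By (10), this perturbation changes each entry of $\nabla_{\theta_k}\pi$ by a factor $1+o(1)$. Hence

$$\|U_j-\widetilde U_j\|\le o(1)W_j\bar h_j.$$

Given $\mathcal F_j$ and $a_j$, the temporal difference in $\widetilde U_{k,j}$ has mean $q_k(s_j,a_j)-v^{\star\top}\mu_{k,j}+O(e^{-cT_j})$. The middle term drops out on averaging over $a_j$, since $\sum_a\nabla\pi(a|\mu)=0$. Therefore

$$\mathbb E[\widetilde U_j|\mathcal G_j]=M_j^\theta G_{s_j}+o(1)W_j\mathbb E[\bar h_j|\mathcal G_j],$$

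where $G_{s_j}$ is evaluated at $\theta_{j-1}$ with $T_j$ rounds.

Apply Lemma 2 with $t=t_j$ and radius $R+1$. By (13), (7) and (15), $\sum\beta_jW_j\bar h_j\lesssim1+\Xi_{n,n'}$. Applying (13) to $\widetilde U_j$ then gives

$$\theta_{n'}-\theta_n=\sum\beta_jM_j^\theta\Big[\frac{\psi_{s_j}(u_j)}{t_j}+B_{s_j}\Big]+o(1)(1+\Xi_{n,n'}).$$

Split the range into $O(t_n)$ windows of length at most one. On each of them, (13) and (7) give $\sum\beta_j\|U_j\|\lesssim\sigma_n+1/t_n+o(1)=o(1)$, so $u_j$ varies by $o(1)$. By Lemma 3, we may replace $M_j^\theta\psi_{s_j}(u_j)$ by $\sum_sm(s)\psi_s(u_j)$ at a cost $o(1)/t_n$ per window.

By (5), $\theta^\star(t_{n'})-\theta^\star(t_n)=\log(t_{n'}/t_n)\sum_i\nu_i/A_k$. Also $\log(t_{n'}/t_n)=\sum\beta_j/t_j+o(1)$. Thus

$$\Phi_{n,n'}=\sum\beta_jM_j^\theta B_{s_j}+o(1)(1+\Xi_{n,n'}).$$

The upper bound follows from (7) and (15). By (8) and (15), $\Pi(\Phi_{n,n'})$ lies between $2Kp_0\kappa^-\Xi_{n,n'}$ and $2Kp_0\kappa^+\Xi_{n,n'}$, up to $o(1)(1+\Xi_{n,n'})$. Assumption 6 gives the lower bound. ∎

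**Lemma 6.** *Let $R=1$. There is $c_1\ge1$ such that, for $n<N$ and $n\le n'\le N$,*

$$\|u_{n'}\|\le(t_n/t_{n'})^c\,\|u_n\|+c_1\sup_{j\ge n}\chi_j+o(1).\tag{17}$$

*Proof.* With $z_i=\langle\nu_i,u\rangle$, we have

$$\langle u,f(u)\rangle=\sum_iz_i(e^{-z_i}-1)/A_k\le-c\|u\|^2$$

on the unit ball. The recursion $\bar u_{j+1}=\bar u_j+(\beta_j/t_j)f(\bar u_j)$ with $\bar u_n=u_n$ therefore satisfies $\|\bar u_{n'}\|\le(t_n/t_{n'})^c\|u_n\|$ for large $n$.

If $t_{n'}\le3t_n$, then $\Xi_{n,n'}\le2\sup_{j\ge n}\chi_j$. Lemma 5 and Gronwall's inequality give $\|u_{n'}-\bar u_{n'}\|\lesssim\sup_{j\ge n}\chi_j+o(1)$. Iterate over ranges on which $t$ grows by a factor between $2$ and $3$. The errors form a geometric series, which proves (17). ∎

## Appendix C. Proofs of the main results

### A. Proof of Theorem 1

Lemmas 3 and 4 use the restriction $j<N$ only through (16). On $\mathcal E$, the fully observed run satisfies (16) with a path-dependent $o(1)$. Both lemmas therefore hold almost surely on $\mathcal E$, with $o(1)$ understood pathwise. We omit hats in this proof.

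For $i=(k,s,a)$, let $\pi_{i,j}=\pi_k(a|\phi(s);\theta_j)$. By (10),

$$\theta_{j+1}-\theta_j=\beta_j\sum_i\pi_{i,j}X_{i,j}\nu_i,$$

$$X_{i,j}=\mathbb 1\{s_j=s\}\,M_j^\theta\delta_{k,j}\,\frac{\pi_{-k}(a_{-k,j})}{b(a_j)}\big(\pi_k(a_{k,j})-\mathbb 1\{a_{k,j}=a\}\big).$$

Replacing the critic by $v^\star$ changes $X_{i,j}$ by $o(1)W_j$. After this replacement, its conditional mean is $\mathbb 1\{s_j=s\}M_j^\theta(g_k(s,a)+o(1))$. Hence $X_{i,j}\simeq m(s)g_k(s,a)$.

Take a window $[n,n']$ whose length $\Delta t$ lies in $[1/2,1]$. Since $\pi_{i,j}\to0$, the parameter varies by $o(1)$ on this window. With $z_i=\langle\nu_i,u_n\rangle$, it follows that

$$\pi_{i,j}=\frac{(1+o(1))\,e^{-z_i}}{A_km(s)g_k(s,a)t_n}.$$

Consequently,

$$u_{n'}-u_n=\frac{\Delta t}{t_n}\sum_i\frac{(1+o(1))e^{-z_i}-1+o(1)}{A_k}\,\nu_i.$$

Taking the inner product with $u_{n'}+u_n=2u_n+o(1)$ gives

$$\|u_{n'}\|^2-\|u_n\|^2=\frac{2\Delta t}{t_n}\sum_i\frac{(z_i+o(1))\,[(1+o(1))e^{-z_i}-1+o(1)]}{A_k}.$$

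Every summand is at most $o(1)$. For each $\eta>0$ and large $n$, a summand with $|z_i|\ge\eta$ is at most $-c(\eta)<0$. Outside any fixed ball around zero, $\|u_n\|^2$ thus eventually decreases by a constant multiple of $\Delta t/t_n$ per window. Since $\sum\Delta t/t_n=\infty$ and $u$ varies by $o(1)$ on each window, $u_n\to0$.

For the second claim, take $R=1$ and $n_0=0$. Choose $n_1$, independently of $t_0$, such that the $o(1)$ in (17) is at most $1/4$ at $n=n_1$. If $\theta_0=\theta^\star(t_0)$, the first $n_1$ updates are $O(1/t_0)$, with a constant depending on $n_1$. For large $t_0$ we therefore have $\max_{n\le n_1}\|u_n\|\le1/4$. Then (17) gives $N=\infty$ with probability at least $1-\varepsilon'$, and $N=\infty$ implies $\mathcal E$. ∎

### B. Proof of Theorem 2

Take $R=1$ and $c_0=1/(8c_1)$. Since $\chi_n\le1$, we have $T_n\ge(\log t_n)/(2\Gamma)$ beyond an index that does not depend on the schedule. The pairs $(t_n,T_n)$ are therefore admissible beyond such an index. We make three choices, each at a cost $\varepsilon'/3$ in probability.

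1. By Theorem 1, choose $n_0$ beyond that index such that $\sup_{n\ge n_0}\|\widehat u_n\|\le\varepsilon/8$ on $\mathcal E$.
2. Choose $n_1>n_0$ and $T_{\min}$ such that (17) holds at $n=n_1$ with its $o(1)$ term at most $\varepsilon/8$.
3. Increase $T_{\min}$ so that $\max_{n\le n_1}\|\Delta\theta_n\|\le\varepsilon/8$.

The third choice is possible by Lemma 1(a). As $T_0\to\infty$, the beliefs in the first $n_1+1$ steps converge in probability to indicators. The coupled states and actions then agree with probability tending to one, and the updates (4) are continuous in the beliefs.

On the resulting event, $N>n_1$ and $\|u_{n_1}\|\le\varepsilon/4$. By (17), $\|u_n\|\le\varepsilon/2$ for $n_1\le n\le N$. Hence $N=\infty$ and $\sup_n\|\Delta\theta_n\|\le\varepsilon$.

We may now apply (17) with arbitrarily large $n_0$ and arbitrarily small probability level. Since $T_{n_0}\to\infty$, this gives $\limsup\|u_n\|\le c_1\bar\chi$ almost surely on $\{N=\infty\}$. Theorem 1 completes the proof. ∎

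### C. Proof of Theorem 3

By Theorem 1, $\limsup\|\Delta\theta_n\|=\limsup\|u_n\|$ almost surely on $\mathcal E$. Fix $r>0$, put $R=\max\{1,r\}$, and suppose that $\limsup\|u_n\|<r$ with positive probability. For every large $n_0$, there are then sample paths on which $\sup_{n\ge n_0}\|u_n\|\le r$ and Lemma 5 holds, provided $\varepsilon'$ is small enough.

For large $n'$, let $n$ be the first index with $t_n\ge t_{n'}/2$. Since $\sigma_j$ is nonincreasing, $\Xi_{n,n'}\ge\chi_{n'}/3$. Since $f(0)=0$, the definition of $\Phi$ gives $\|\Phi_{n,n'}\|\lesssim r$. The lower bound of Lemma 5 now yields

$$\bar\chi\le c_R\,\big(r+\iota'(T_{n_0})\big)\tag{18}$$

whenever $T_{n_0}\ge T_R$. The constants $c_R\ge1$ and $T_R$ depend only on the model and $R$.

In case (a), let $n_0\to\infty$ to obtain $\bar\chi\le c_Rr$. For $r\le1$ the constant $c_R$ does not depend on $r$, which gives the stated lower bound. If $\bar\chi=\infty$, every finite $r$ is excluded.

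In case (b), a constant schedule has $\bar\chi=\infty$. This contradicts (18) once $T\ge T_R$. ∎

### D. Proof of Corollary 1

Rounded beliefs are vertices of the simplex, so (9) gives $h_k\lesssim1/t$ always. By Lemma 1(a), all of them equal $\phi(s)$ with probability $1-O(e^{-cT})$. The calculation in Step 1 of Lemma 2 then gives (7) with $\sigma=0$, without any admissibility condition. Appendix B and the proof of Theorem 2 apply with $\chi_n=0$. ∎
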